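# Exact Data-driven Abstractions of Randomly Perturbed Deterministic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\ell$-complete abstraction of an unknown deterministic system can be assembled from sampled output sequences. Existing infinite-horizon guarantees for this construction allow a positive violation probability and require a known function relating finite and infinite time. We show that a small random perturbation, drawn once, removes both limitations. Consider a piecewise Lipschitz system on $[0,1]^n$ with finitely many full-dimensional convex cells and a sampling density bounded below, and add to its dynamics a specified multiscale random field of arbitrarily small Lipschitz norm. Then $N$ output sequences of length $\ell$ recover the strongest $\ell$-complete abstraction of the perturbed system, except with probability $O(N^{-1/n}\operatorname{polylog}N)$ over the field and the samples. Behavioural inclusion follows for every initial state and for all time, with no stability assumption. The exponent $1/n$ is optimal for exact recovery. For an unperturbed Lipschitz plant observed through a quantiser with a random $\ell$-periodic offset, we obtain the same exponent with explicit constants and an a posteriori certificate.

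## 1 Introduction

Finite abstractions reduce the verification of a dynamical system to a question about a graph. When no model is available, the graph has to be built from data. Coppola, Peruffo and Mazo [1] do this with very little information: they sample $N$ output trajectories of length $H$, record the subsequences of length $\ell$, and connect those that overlap. Scenario theory then gives a probably approximately correct (PAC) bound $\epsilon$ on the probability that a new trajectory leaves the abstraction within $H$ steps.

Most specifications concern infinite time, and a sequence that is rare at the start of a trajectory may eventually occur on almost every trajectory. The main result of [1] therefore assumes a known function $\varphi$ that compares the probability of reaching a set early with the probability of ever reaching it. It yields the infinite-horizon bound $\overline\gamma=\epsilon/\varphi(H-\ell)$. The function $\varphi$ is derived there for systems with a finite bisimulation and for stable affine systems, in both cases by bounding the length of transients. This method does not reach general oscillatory or chaotic dynamics.

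**Contributions.** We keep the construction of [1] and prove that, after a small randomisation, it achieves $\overline\gamma=0$ with $H=\ell$ and without a given $\varphi$.

- Theorem 2 treats piecewise Lipschitz systems on $[0,1]^n$ with convex cells and a sampling density bounded below. After a multiscale random perturbation of the dynamics, the samples reveal *every* $\ell$-sequence, except with probability $O(N^{-1/n}\operatorname{polylog}N)$. The system remains deterministic and time-invariant, and its output map is unchanged and unknown. The exponent does not depend on $\ell$.
- Theorem 3 leaves the plant untouched and offsets the output quantiser by a random sequence of period $\ell$. Under a small-ball condition, which holds for uniformly sampled Lipschitz plants, it bounds the expected *fraction* of unseen sequences with explicit constants.
- Proposition 2 shows that no procedure recovers the sequences with a better exponent in either model, for fixed $H$. Example 1 shows that the construction fails without randomisation, and also with any offset of period below $\ell$.

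These guarantees concern the randomised system that is actually sampled, and the confidence includes the draw of the perturbation. They do not replace the results of [1] for a fixed system with known $\varphi$. For exact recovery, the sample size is polynomial rather than logarithmic in the inverse of the confidence parameter. Proposition 2 shows that this is unavoidable.

**Related Work.** The closest work is [1] and its sequel [2]. The sequel treats control systems and extends PAC bounds beyond the sampling horizon under Lipschitz invertibility and contraction hypotheses. Peper et al. [4] observe that a sampled abstraction is complete once the missing mass falls below the smallest transition probability. As that probability is unknown, they certify only transitions above a chosen level. We bound it from below for the perturbed system.

With state measurements and Lipschitz bounds, one can instead construct over-approximations or approximate relations [5, 6]. Almost-invariant sets are certified in [7], and minimax rates for approximating reachable sets are given in [8]; see [9] for a survey. In our setting only output labels are observed, and no unobserved sequence is added.

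Our perturbation model follows the smoothed analysis of Spielman and Teng [10]. Discretising orbits and perturbing a map along them is a technique of Kaloshin and Hunt [11], who used it to count periodic points. Lemma 2 is a form of Berman's local nondeterminism [12]. Shifted grids [13] and dithered quantisers [14] are classical.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the maximum norm, and also for the cardinality of a finite set. The closed ball of radius $t$ about $x$ is $B(x,t)$, Lebesgue measure is $\operatorname{vol}$, and $\Omega=[0,1]^n$. Throughout, $H\ge\ell\ge2$. All given sets and maps are Borel. Events that assert the existence of a trajectory are projections of Borel sets, and so are measurable in the completed probability space.

### 2.2 Scenario Theory Background

Suppose that each of $N$ independent, identically distributed samples reveals a subset of a finite set of labels. Let $s_N^*$ be the least number of these samples that together reveal all observed labels.

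**Theorem 1** ([3], as applied in [1, Proposition 2]). *Let $\beta\in(0,1)$. With confidence at least $1-\beta$, the probability that a new sample reveals an unobserved label is at most the scenario bound $\epsilon(s_N^*,\beta,N)$ of [3].*

This controls the mass of the unobserved labels, but does not say whether any exist.

> **Problem Statement.** For systems with no known bound on their transients, determine how many short output trajectories are needed to obtain, with high confidence, an abstraction that includes all infinite behaviours.

## 3 Sampling and Abstractions

### 3.1 Modeling Framework

We study systems

$$x_{k+1}=f(x_k),\qquad y_k=h(x_k),\qquad x_0\sim\mathcal P,$$

where $f:\mathcal D\to\mathcal D$ and $h:\mathcal D\to\mathcal Y$ are unknown and $\mathcal Y$ is finite. Trajectories that leave the domain are discussed in Remark 2. The *behaviour* of $x_0$ is $y_0y_1\ldots$.

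Let $\mathcal X_\ell$ be the set of $\ell$-sequences that occur in some behaviour, including behaviours of probability zero. By time invariance, each of them is also the initial $\ell$-sequence of some state.

### 3.2 Data-driven Abstraction

A set $\mathcal X\subseteq\mathcal Y^\ell$ defines a transition system. Its states are the elements of $\mathcal X$, all of them initial. There is an edge from $ys$ to $sy'$ whenever both lie in $\mathcal X$ and $s\in\mathcal Y^{\ell-1}$. Each state outputs its first symbol. The infinite behaviours of this system are the sequences whose $\ell$-subsequences all lie in $\mathcal X$.

The choice $\mathcal X=\mathcal X_\ell$ gives the strongest $\ell$-complete abstraction. The data-driven abstraction $\mathcal S_\ell^N$ uses the set $\mathcal X_\ell^N\subseteq\mathcal X_\ell$ observed in $N$ independent trajectories of length $H$.

**Definition 1.** The abstraction $\mathcal S_\ell^N$ is *exact* if $\mathcal X_\ell^N=\mathcal X_\ell$.

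An exact abstraction includes the infinite behaviour of every initial state. Any linear-time property verified on it therefore holds for the concrete system. It is also non-blocking, so the domino completion of [1] leaves it unchanged. We omit the completion step throughout.

### 3.3 Limits of Finite-time Guarantees

Let $V_H$ be the $\mathcal P$-probability that the first $H$ outputs contain an $\ell$-sequence outside $\mathcal X_\ell^N$. Define $V_\infty$ in the same way for the whole behaviour. Theorem 1 gives $V_H\le\epsilon$ with confidence $1-\beta$.

Let $\mu_0^k(S)$ be the probability of visiting $S$ by time $k$. The *class* of an $\ell$-sequence is the set of states whose behaviour starts with it. Proposition 3 of [1] gives $V_\infty\le\epsilon/\varphi(k)$ for $k=H-\ell$, provided that

$$\mu_0^k(S)\ge\varphi(k)\,\mu_0^\infty(S)\quad\text{for every union }S\text{ of classes}.\tag{1}$$

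If $f$ preserves $\mathcal P$ and is ergodic, a single missed class of positive probability already gives $V_\infty=1$. A nontrivial guarantee for such systems must therefore find all these classes. Regularity alone does not ensure this.

**Example 1.** Let $f(x)=(1-\zeta)x$ on $[0,1]$, with $\zeta\in(0,1)$ and $\mathcal P$ uniform. The output at time $k$ is $1$ if $x_k\ge b_k$, and $0$ otherwise. The thresholds $b_k\in(0,1/2]$ have period $\ell'<\ell$ and may be drawn at random before sampling. A static partition corresponds to $\ell'=1$.

In $H$ steps the state moves by at most $H\zeta$. Hence, with probability at least $1-N\ell'H\zeta$, no sampled trajectory crosses any of the $\ell'$ threshold values. All sampled outputs are then $\ell'$-periodic. Since $\ell>\ell'$, so are all behaviours of $\mathcal S_\ell^N$.

However, the behaviour of any $x_0>1/2$ starts with $1$ and is eventually $0$. So for any $N$ and $H$, we have $V_\infty\ge1/2$ with probability tending to one as $\zeta\to0$. The same argument applies if the phase of the thresholds is random and included in the output. $\square$

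## 4 Infinite Behaviours

We now show that obstructions of this kind are unlikely after a small random change of either the dynamics or the output map.

### 4.1 Randomly Perturbed Hybrid Systems

**Assumption 1.** There are constants $L,r,\rho>0$ and $\sigma\in(0,1/2)$ such that:

1. $\mathcal D=\Omega$ is partitioned into convex cells, each containing a ball of radius $r$, and $h$ is constant on each cell.
2. Each cell is assigned a mode $\iota$. On that cell the nominal dynamics are given by an $L$-Lipschitz map $F_\iota:\Omega\to[\sigma,1-\sigma]^n$.
3. $\mathcal P\ge\rho\operatorname{vol}$ on $\Omega$.

There are at most $(2r)^{-n}$ cells. Several cells may share a label or a mode, so the output regions need not be convex. Using a single mode gives a continuous system.

Define

$$\psi(x)=\min\{1,\max\{0,2-|x|\}\},\qquad a_m=\frac{\sigma\,2^{-m}}{4^{n+1}(m+1)^2}.$$

**Definition 2.** The *perturbed system* is obtained by replacing each $F_\iota$ with

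$$f_\iota(x)=F_\iota(x)+\sum_{m\ge0}a_m\sum_{z\in\mathbb Z^n}\omega_{\iota,m,z}\,\psi(2^mx-z),\tag{2}$$

where the coefficients $\omega_{\iota,m,z}$ are independent and uniform on $[-1,1]^n$. They are drawn once, independently of the initial states.

At any point, at most $4^n$ terms of level $m$ are nonzero. Level $m$ therefore has supremum norm at most $\sigma2^{-m}/4$ and Lipschitz constant at most $\sigma/(2(m+1)^2)$. The whole perturbation has supremum norm and Lipschitz constant at most $\sigma$. In particular, $f_\iota$ maps $\Omega$ into itself and is $\lambda$-Lipschitz, where $\lambda:=L+2$.

An *itinerary* is a sequence of cells $w=(C_0,\ldots,C_{\ell-1})$. A *witness* of $w$ is a trajectory with $x_j\in C_j$ for all $j<\ell$. The witness is *$\delta$-deep* if $B(x_j,\delta)\subseteq C_j$ for all $j<\ell$. We call $w$ *$\delta$-thin* if it has a witness but no $\delta$-deep witness.

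**Proposition 1.** *Under Assumption 1, there is $K'=K'(n,\ell,L,r,\sigma)$ such that, for all $\delta\in(0,1/2]$,*

$$\mathbb P[\text{the perturbed system has a }\delta\text{-thin itinerary}]\le K'\,\delta\,\big(\log_2(2/\delta)\big)^{(2n+1)\ell}.$$

*Proof.* See Appendix A.1. $\square$

The proof balances two effects, up to logarithms. If the points of a witness are at least $s$ apart, the coefficients at scale $s$ can move them separately into their cells. A witness located at resolution $s$ then gives a thin itinerary with probability about $\delta/s$. This bound deteriorates for nearly recurrent witnesses, such as those of Example 1. However, the expected number of orbits at resolution $s$ that both return within $s$ and pass within $s$ of a cell boundary is about $s$. The two factors cancel at every scale.

**Theorem 2.** *Let Assumption 1 hold, and build $\mathcal S_\ell^N$ from $N\ge3$ trajectories of the perturbed system, of any length $H\ge\ell$. There is $K=K(n,\ell,L,r,\sigma,\rho)$ such that*

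$$\mathbb P[\mathcal S_\ell^N\text{ is exact}]\ \ge\ 1-K\,N^{-1/n}(\ln N)^{(2n+1)\ell+1},$$

*where the probability is over the perturbation and the samples. On this event, $\mathcal S_\ell^N$ includes the infinite behaviour of every initial state of the perturbed system, and $V_\infty=0$.*

*Proof.* Set $\delta=\lambda^\ell(\ln N/(\rho N))^{1/n}$. If $\delta>1/2$, the claim is trivial for large enough $K$, so assume $\delta\le1/2$.

Suppose that an itinerary has a $\delta$-deep witness starting at $x_0$. By induction along the witness, every point of $B(x_0,\delta\lambda^{-\ell})$ has the same itinerary. The itinerary therefore has probability at least

$$\rho(\delta\lambda^{-\ell})^n=\frac{\ln N}{N},$$

and all $N$ samples miss it with probability at most $1/N$.

If no itinerary is $\delta$-thin, a union bound shows that all itineraries with a witness are sampled, except with probability $(2r)^{-n\ell}/N$. Each element of $\mathcal X_\ell$ is the label sequence of such an itinerary. It remains to add the bound of Proposition 1 and to use $1/\delta\le N^{1/n}$. $\square$

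Thus $N=O(\beta^{-n}\operatorname{polylog}(1/\beta))$ trajectories of length $\ell$ give exactness with confidence $1-\beta$.

**Remark 1.** If no itinerary is $\delta$-thin, every nonempty class has probability at least $\rho(\delta\lambda^{-\ell})^n$. Condition (1) then holds with $\varphi\equiv\rho(\delta\lambda^{-\ell})^n$. The hypothesis of [1] is therefore a consequence of Proposition 1, with high probability and uniformly over the nominal systems.

**Remark 2 (Exits and inputs).** Suppose that $\mathcal D$ is a union of cells, that $\mathcal P\ge\rho\operatorname{vol}$ on $\mathcal D$, and that the output is an absorbing symbol $y^\dagger$ after leaving $\mathcal D$, as in [1]. Initial $\ell$-sequences are still functions of itineraries. Theorem 2 then holds if $(y^\dagger)^\ell$ is added whenever $y^\dagger$ is observed.

The proof of Proposition 1 uses only a fixed sequence of cells and modes. The mode may therefore also depend on an input from a finite set. With uniformly sampled input sequences, all input–output sequences of length $\ell$ are recovered at the same rate, and $K$ also depends on the number of inputs.

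### 4.2 Fixed Systems with a Dithered Output

We next fix the plant $f:\mathcal D\to\mathcal D$ and a measurement $g:\mathcal D\to\mathbb R^{n_y}$, and place the randomness in the sensor. Let $Q$ quantise each coordinate into finitely many intervals $[a,b)$, with the two outer intervals unbounded and thresholds at least $2\sigma$ apart.

**Definition 3.** Draw $u_0,\ldots,u_{\ell-1}$ independently and uniformly from $[0,\sigma]^{n_y}$, once for all trajectories. The *dithered system* has state $(x,j)\in\mathcal D\times\mathbb Z_\ell$, successor $(f(x),j+1)$ and output $(j,Q(g(x)+u_j))$. The initial phase $j$ is uniform and independent of $x_0\sim\mathcal P$.

Write $H=k+\ell$ and $G(x)=\big(g(f^k(x)),\ldots,g(f^{H-1}(x))\big)$.

**Assumption 2.** There is a non-decreasing function $\nu:(0,\infty)\to[0,1]$ such that

$$\mathcal P\{x':|G(x')-G(x)|\le\delta\}\ge\nu(\delta)\qquad\text{for all }x\in\mathcal D,\ \delta>0.$$

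Let $W$ be the set of $\ell$-sequences that the dithered system can produce starting at time $k$. Let $W^N\subseteq W$ consist of the final $\ell$-sequences of the $N$ samples. Define

$$\Lambda=\frac{6n_y\ell}{\sigma},\qquad\kappa=\Lambda\int_0^{1/\Lambda}\Big(1-\frac{\nu(\delta)}{\ell}\Big)^N d\delta.$$

**Theorem 3.** *Under Assumption 2, with expectation over the dither and the samples,*

$$\mathbb E\big[1-|W^N|/|W|\big]\le\kappa.\tag{3}$$

*Hence $\mathbb P[W^N\ne W]\le M\kappa$ for any deterministic bound $M\ge|W|$. Moreover, for every $\beta\in(0,1)$,*

$$\mathbb P\big[W^N\ne W\ \text{ and }\ (|W^N|+1)\kappa\le\beta\big]\le\beta.\tag{4}$$

*If $W^N=W$, then $V_\infty=V_H$. If in addition $H=\ell$, the abstraction is exact.*

*Proof.* See Appendix A.2. $\square$

Inequality (4) is an a posteriori certificate. One counts the observed sequences and declares $W^N=W$ when $(|W^N|+1)\kappa\le\beta$. The probability of making a false declaration is at most $\beta$.

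**Corollary 1.** *Let $\mathcal D=\Omega$, $\mathcal P$ be uniform, $H=\ell$ and $\sigma\le1$. If $f$ is $L$-Lipschitz with $L\ge1$ and $g$ is $1$-Lipschitz, Theorem 3 holds with*

$$\kappa\le\frac{6n_y\ell L^{\ell-1}}{\sigma}\Big(\frac{\ell}{N}\Big)^{1/n}.$$

*Proof.* Take $\nu(\delta)=\min\{1,\delta/L^{\ell-1}\}^n$. Then use $1-t\le e^{-t}$ and $\int_0^\infty e^{-t^n}dt\le1$. $\square$

By Example 1, no such guarantee holds for a dither of period below $\ell$.

### 4.3 Optimality of the Rate

**Proposition 2.** *Let $\mathcal D=\Omega$, $\mathcal P$ be uniform and $0<\sigma\le1/8$. Consider any procedure that estimates $\mathcal X_\ell$ from $N$ output trajectories of length $H$.*

1. *There is a nominal system satisfying Assumption 1, with $L=1/4$, $r=1/8$ and one mode, for whose perturbation the procedure errs with probability at least*
$$\frac3{16}\min\Big\{1,\frac{N^{-1/n}}{64\sigma}\Big\}.$$
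2. *There is a dithered system, with $f$ $2$-Lipschitz, $g$ scalar and $1$-Lipschitz, and one threshold, for which the procedure errs with probability at least*
$$\frac38\min\Big\{1,\frac{(4NH)^{-1/n}}{\sigma}\Big\}.$$
*For some system of this type, $\mathcal S_\ell^N$ has $V_\infty=1$ with at least twice this probability.*

*Proof.* See Appendix A.3. $\square$

## 5 Worked Examples

We evaluate Theorem 3 for a scalar output with thresholds $0.2,0.4,0.6,0.8$, taking $\sigma=0.1$ and $\ell=2$. Then $\Lambda=120$ and $|W|\le2\cdot5^2=50$.

### 5.1 Interval Maps

Let $f$ be any $4$-Lipschitz map of $[0,1]$ into itself, with $g(x)=x$ and $\mathcal P$ uniform. This includes every logistic map $ax(1-x)$ with $0\le a\le4$, whether periodic or chaotic.

Corollary 1 gives $\kappa\le960/N$. With $N=4.8\cdot10^6$ trajectories of length two, the abstraction of the dithered system is exact with probability at least $0.99$.

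### 5.2 Contracting Systems

Let $f$ be a contraction with factor $1/2$ on a set of diameter at most one, and let $g$ be $1$-Lipschitz. The dimension and $\mathcal P$ are arbitrary.

We may take $\nu(\delta)=1$ for $\delta\ge2^{-k}$ and $\nu(\delta)=0$ otherwise, so $\kappa\le120\cdot2^{-k}+2^{-N}$. For $k=60$ and $N\ge100$, Theorems 1 and 3 give $V_\infty\le\epsilon(s_N^*,\beta,N)$ for the dithered system, with confidence $1-\beta-10^{-14}$. Unlike [1, Proposition 5], this needs neither a determinant bound nor the distance from the equilibrium to a cell boundary.

## 6 Conclusions and Future Work

Under either of two small randomisations, short output trajectories determine the strongest $\ell$-complete abstraction of the Lipschitz systems considered here. This gives infinite-horizon behavioural inclusion with no exceptional initial states and no assumption on transients. The failure probability decays as $N^{-1/n}$, up to logarithms in the first model, and this exponent is optimal for exact recovery.

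The constant in Theorem 2 is large, and we have optimised neither it nor the logarithmic factor. The proof also relies on the multiscale form of (2). We leave open whether smoother or finite-dimensional perturbations of the dynamics achieve the same exponent.

## A Proofs

### A.1 Proof of Proposition 1

We write $A\lesssim B$ if $A$ is at most $B$ times a constant depending only on $n,\ell,L,r,\sigma$. Put $T=\log_2(2/\delta)$ and $q=(2n+1)(\ell-1)$. Let $\Gamma$ be the union of the boundaries of the cells in $\mathbb R^n$.

There are $\lesssim1$ itineraries, and $q+3\le(2n+1)\ell$. It therefore suffices to fix $w=(C_0,\ldots,C_{\ell-1})$ and prove

$$\mathbb P[w\text{ is }\delta\text{-thin}]\lesssim\delta T^{q+3}.\tag{5}$$

Let $\iota_j$ be the mode of $C_j$. The *$w$-orbit* of $x_0\in\Omega$ is defined by $x_{j+1}=f_{\iota_j}(x_j)$, whichever cells it visits. Every witness of $w$ is a $w$-orbit. For a $w$-orbit, set

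$$d_j=\min_{i<i'\le j}|x_i-x_{i'}|,\qquad e_j=\min_{i\le j}\operatorname{dist}(x_i,\Gamma),\qquad\tau_j=\min_{i<j,\ \iota_i=\iota_j}|x_i-x_j|,$$

where an empty minimum equals $1$. Then

$$d_j\le\tau_j,\qquad\min_{i\le j}|x_{j+1}-x_i|\le\lambda\tau_j.\tag{6}$$

For the second inequality, compare $x_{j+1}$ with $x_{i+1}$, where $i$ attains $\tau_j$. If there is no such $i$, use that $\Omega$ has diameter one.

**Lemma 1.** *For $t\ge s>0$ and any $x$,*

$$\operatorname{vol}\{y\in B(x,t):\operatorname{dist}(y,\Gamma)\le s\}\lesssim t^{n-1}s.$$

*Proof.* Fix a cell $C$ and let $A=C\cap B(x,3t)$. A point of $B(x,t)$ within $s$ of $\partial C$ lies in the dilation of $A$ by $B(0,2s)$, but not in its erosion.

The cube $B(0,2s)$ is a sum of $n$ axis-parallel segments of length $4s$. Dilating or eroding a convex set by one such segment changes the length of each parallel chord by at most $4s$. All the intermediate sets lie in $B(x,5t)$. The dilation and the erosion therefore differ in volume by at most $8ns(10t)^{n-1}$. Sum over the cells. $\square$

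In Lemmas 2 and 3, $x_0$ is uniform on $\Omega$ and independent of the coefficients.

**Lemma 2.** *On $\{\tau_j>\delta\}$, the conditional law of $x_{j+1}$ given $x_0,\ldots,x_j$ has a density $\lesssim T^{2n}\tau_j^{-n}$.*

*Proof.* Select the least $m$ with $2^m\tau_j\ge3$. Select the point $z\in\mathbb Z^n$ nearest to $2^mx_j$, with a fixed rule for ties. Then $2^m\tau_j<6$, so $a_m^{-1}\lesssim T^2/\tau_j$. The function $\psi(2^m\cdot-z)$ equals $1$ at $x_j$ and vanishes at every $x_i$ with $i<j$ and $\iota_i=\iota_j$.

Now fix a pair $(m,z)$, and let $E$ be the event that $\tau_j>\delta$ and this pair is selected. Let $(x_i')$ be the $w$-orbit of $x_0$ when the coefficient $\omega^*=\omega_{\iota_j,m,z}$ is replaced by zero. Let $E'$ be the corresponding event for $(x_i')$.

On either event, induction on $i$ gives $x_i=x_i'$ for all $i\le j$. Hence $E=E'$, and on this event

$$x_{j+1}=x_{j+1}'+a_m\omega^*.$$

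The orbit $(x_i')$ and the event $E'$ are jointly independent of $\omega^*$. So on $E$ the conditional density is at most $(2a_m)^{-n}$. The events $E$ partition $\{\tau_j>\delta\}$. $\square$

**Lemma 3.** *For $j<\ell$ and all $t,s\ge\delta$,*

$$\mathbb P[d_j\le t,\ e_j\le s]\lesssim T^{(2n+1)j}\,t^ns.$$

*Proof.* Let $K_j$ be the least constant such that this probability is at most $K_jt^ns$ for all $t,s\ge\delta$. Since $d_0=1$, Lemma 1 gives $K_0\lesssim1$.

Consider $E=\{d_{j+1}\le t,\ e_{j+1}\le s\}$. The part of $E$ on which $d_j\le t$ and $e_j\le(1+\lambda)s$ has probability $\lesssim K_jt^ns$. By (6), this part contains $E\cap\{\tau_j\le\delta\}$.

Split the rest of $E$ into at most $T$ ranges $\tau/2<\tau_j\le\tau$, where $\tau=2^i\delta$ and $i\ge1$. Within one range, $d_j\le\tau$, and the conditional density of $x_{j+1}$ is $\lesssim T^{2n}\tau^{-n}$. There are three cases. In each, we multiply the probability of a condition on $x_0,\ldots,x_j$, the density bound, and the volume available to $x_{j+1}$.

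*(i) $d_j>t$ and $e_j\le(1+\lambda)s$.* The point $x_{j+1}$ is within $t$ of an earlier point. The probability is

$$\lesssim(K_j\tau^ns)\,(T^{2n}\tau^{-n})\,t^n.$$

*(ii) $d_j>t$ and $e_j>(1+\lambda)s$.* The point $x_{j+1}$ is within $t$ of an earlier point and within $s$ of $\Gamma$. Thus $e_j\le s+t$, which forces $t>s$ and $e_j\le2t$. By Lemma 1, the probability is

$$\lesssim(K_j\tau^nt)\,(T^{2n}\tau^{-n})\,t^{n-1}s.$$

*(iii) $d_j\le t$ and $e_j>(1+\lambda)s$.* The point $x_{j+1}$ is within $s$ of $\Gamma$ and, by (6), within $\lambda\tau$ of an earlier point. Thus $e_j\le s+\lambda\tau$, which forces $\tau>s$ and $e_j\le(1+\lambda)\tau$. By Lemma 1, the probability is

$$\lesssim(K_jt^n\tau)\,(T^{2n}\tau^{-n})\,\tau^{n-1}s.$$

Each product equals $K_jT^{2n}t^ns$. Summing over the ranges gives $K_{j+1}\lesssim T^{2n+1}K_j$. $\square$

For given coefficients, let $Z(s)$ be the volume of the set of $x_0\in\Omega$ whose $w$-orbit has $d_{\ell-1}\le s$ and $e_{\ell-1}\le s$. Lemma 3 and Fubini's theorem give

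$$\mathbb EZ(s)\lesssim T^qs^{n+1}\qquad(s\ge\delta).\tag{7}$$

We now turn to witnesses whose points are separated. Let $m_0$ be the least integer with $2^{-m_0}\le r/2$. A *tube* of level $m\ge m_0$ is a sequence $p=(p_0,\ldots,p_{\ell-1})$ in $2^{-m}\mathbb Z^n\cap\Omega$ with pairwise distances at least $3\cdot2^{-m}$. Let $A_{m,p}$ be the event that $w$ is $\delta$-thin and has a witness with $|x_j-p_j|\le2^{-m-1}$ for all $j$.

**Lemma 4.** *Conditionally on all coefficients of levels other than $m$, the event $A_{m,p}$ has probability $\lesssim\delta/a_m$.*

*Proof.* Fix all coefficients except the $\ell-1$ distinct ones

$$v_j=\omega_{\iota_j,m,2^mp_j},\qquad0\le j\le\ell-2.$$

Let $A\subseteq[-1,1]^{n(\ell-1)}$ be the set of $v=(v_j)$ for which $A_{m,p}$ holds. Choose $c_j$ with $B(c_j,r)\subseteq C_j$, and put $\theta=r/(8\lambda)$. Define the vector $U$ by its blocks

$$U_j=a_m^{-1}\theta^{\ell-2-j}(c_{j+1}-p_{j+1}).$$

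Take $v\in A$ with a corresponding witness $(x_j)$. Take $0<t\le a_m$ such that $v+tU\in[-1,1]^{n(\ell-1)}$, and put $t_j=\theta^{\ell-1-j}t$. Let $(x_j')$ be the $w$-orbit for the coefficients $v+tU$, started at $x_0'=x_0+t_0(c_0-p_0)$. We claim that

$$|x_j'-x_j-t_j(c_j-p_j)|\le rt_j/4.\tag{8}$$

This holds for $j=0$. Suppose it holds for $j$. Since $|x_j-p_j|\le r/4$, the point $x_j'$ is within $rt_j/2$ of $(1-t_j)x_j+t_jc_j$. By convexity, the ball of radius $rt_j$ about the latter point lies in $C_j$. Hence

$$B(x_j',rt_j/2)\subseteq C_j.\tag{9}$$

Also $|x_j'-x_j|\le2t_j\le2^{-m-1}$. So $|x_j'-p_j|\le2^{-m}$, and $|x_j'-p_i|\ge2\cdot2^{-m}$ for $i\ne j$. At $x_j'$, the level-$m$ bump centred at $p_j$ therefore equals one, and those centred at the other $p_i$ vanish. For $j\le\ell-2$, writing $f_{\iota_j}$ for the map with coefficients $v$, we get

$$x_{j+1}'=f_{\iota_j}(x_j')+t_{j+1}(c_{j+1}-p_{j+1}).$$

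Since $|f_{\iota_j}(x_j')-x_{j+1}|\le2\lambda t_j=rt_{j+1}/4$, claim (8) follows for $j+1$.

Let $\eta=2\delta/(r\theta^{\ell-1})$. By (9), $(x_j')$ is a $\delta$-deep witness whenever $t\ge\eta$. Thus $v+tU\notin A$ for all $v\in A$ and $\eta\le t\le a_m$.

It follows that the translates $A+i\eta U$, for integers $0\le i\le a_m/\eta$, are pairwise disjoint. There are at least $a_m/\eta$ of them, and they lie in $[-2,2]^{n(\ell-1)}$. So $A$ has probability at most $2^{n(\ell-1)}\eta/a_m$. $\square$

*Proof of (5).* Suppose that $w$ is $\delta$-thin and take a witness $(x_j)$. It is not $\delta$-deep, so $e_{\ell-1}\le\delta$. Write $d=d_{\ell-1}$.

First suppose $d\le\delta$. The set $B(x_0,\delta)\cap\Omega$ has volume at least $\delta^n$, and the $w$-orbits starting in it stay within $\lambda^\ell\delta$ of the witness. Hence $Z(3\lambda^\ell\delta)\ge\delta^n$. By (7) and Markov's inequality, this has probability $\lesssim\delta T^q$.

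Now suppose $d>\delta$. Let $m\ge m_0$ be least with $2^md\ge4$. Rounding the witness to $2^{-m}\mathbb Z^n$ gives a tube $p$ for which $A_{m,p}$ holds. There are $\lesssim1$ tubes of level $m_0$, so by Lemma 4 that level contributes $\lesssim\delta$.

If $m>m_0$, then $\delta<d<8\cdot2^{-m}$. In particular $m\lesssim T$, and $p$ has the following properties:

- (a) Two of its points are within $9\cdot2^{-m}$ of each other, and one of its points is within $9\cdot2^{-m}$ of $\Gamma$.
- (b) For $j\le\ell-2$ we have $|\hat f_{\iota_j}(p_j)-p_{j+1}|\le\lambda2^{-m}$, where $\hat f_\iota$ denotes (2) with level $m$ deleted.

Property (b) holds because the two rounding errors and the deleted level contribute at most $(\lambda/2+1/2+1/8)2^{-m}$, and $\lambda\ge2$.

Call a tube *critical* if it satisfies (a) and (b). Whether a tube is critical does not depend on the coefficients of level $m$.

For a critical tube, $|f_{\iota_j}(p_j)-p_{j+1}|\le2\lambda2^{-m}$. So every $w$-orbit starting in $B(p_0,2^{-m})\cap\Omega$ stays within distance $\lesssim2^{-m}$ of $p$. By (a), this set of initial states is counted in $Z(K''2^{-m})$, for a constant $K''\ge8$. The set has volume at least $2^{-mn}$.

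Each point of $\Omega$ belongs to such a set for $\lesssim1$ critical tubes. Indeed, there are at most $3^n$ choices of $p_0$, and by (b) at most $(2\lambda+1)^n$ choices of each later point. Since $K''2^{-m}\ge\delta$, inequality (7) gives

$$\mathbb E[\text{number of critical tubes of level }m]\lesssim2^{mn}\,\mathbb EZ(K''2^{-m})\lesssim T^q2^{-m}.$$

Condition on the other levels, apply Lemma 4 to each critical tube, and take expectations. Level $m$ contributes

$$\lesssim T^q2^{-m}\,\delta/a_m\lesssim\delta T^{q+2}.$$

Summing over the $\lesssim T$ levels proves (5). $\square$

### A.2 Proof of Theorem 3

An element of $W$ consists of a phase $j$ and a box, that is, a product of $n_y\ell$ quantiser intervals, which meets

$$G(\mathcal D)+(u_j,\ldots,u_{j+\ell-1}).$$

Indices are taken modulo $\ell$. Number the $n_y\ell$ scalar entries of the dither. At every phase, each entry shifts exactly one coordinate.

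Fix $0<\delta\le1/\Lambda$. *Trimming* an interval $[a,b)$ replaces it with $[a+\delta,b-\delta)$. Let $M_i$ be the number of pairs (phase, box) that still meet the shifted set after the intervals associated with the first $i$ entries are trimmed. Then $|W|=M_0\ge M_1\ge\cdots$. We show that

$$\mathbb E\big[(M_{i-1}-M_i)/M_0\big]\le6\delta/\sigma.\tag{10}$$

Condition on all entries except the $i$-th, and call that entry $v$. A *column* is a choice of the phase and of all intervals except the one associated with $v$.

For a given column, consider the points of $G(\mathcal D)$ that satisfy its constraints, with the first $i-1$ entries trimmed. Let $A\subseteq\mathbb R$ be the set of values of their remaining coordinate. This set does not depend on $v$. An interval $I=[a,b)$ counts towards $M_{i-1}$ if it meets $A+v$. It is *lost* if it meets $A+v$ but its trimmed version does not.

If $I$ is lost at $v$, then $A+v$ meets $[a,a+\delta)$ or $[b-\delta,b)$. In the first case, the same point of $A$ is shifted into the trimmed interval by every $v'\in[v+\delta,\sigma]$, because $b-a\ge2\sigma\ge\sigma+2\delta$. So the values of $v$ at which $I$ is lost in this way form a set of diameter at most $\delta$. The second case is symmetric. Each pair (column, interval) is therefore lost with probability at most $2\delta/\sigma$.

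Let $R$ be the number of pairs (column, interval) that count towards $M_{i-1}$ for at least one $v\in[0,\sigma]$. Changing $v$ moves a point only to the same or an adjacent interval. Hence $R\le3M_{i-1}\le3M_0$ for every $v$. The conditional expectation in (10) is thus at most $(3/R)\cdot R\cdot2\delta/\sigma$, and it is zero if $R=0$. This proves (10).

Summing over $i$ gives

$$\mathbb E\big[1-M_{n_y\ell}/M_0\big]\le\Lambda\delta.\tag{11}$$

Given the dither, choose an element of $W$ uniformly and independently of the samples. Let $\Delta$ be the supremum of those $\delta\in[0,1/\Lambda]$ for which its fully trimmed box meets the shifted set. By (11), $\mathbb P[\Delta<\delta]\le\Lambda\delta$. So $\Delta$ stochastically dominates the uniform law on $[0,1/\Lambda]$.

For every $0<\delta<\Delta$, Assumption 2 shows that one sample ends with the chosen sequence with probability at least $\nu(\delta)/\ell$. The sequence is therefore missed with probability at most

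$$\Phi(\Delta):=\inf_{0<\delta<\Delta}\big(1-\nu(\delta)/\ell\big)^N,\qquad\Phi(0):=1.$$

The function $\Phi$ is non-increasing and equals $(1-\nu/\ell)^N$ outside a countable set. Hence

$$\mathbb E\big[1-|W^N|/|W|\big]\le\mathbb E\,\Phi(\Delta)\le\kappa,$$

which is (3).

If $W^N\ne W$, the missing fraction is at least $1/(|W^N|+1)\ge1/|W|$. Markov's inequality now gives both probability bounds.

Finally, $f(\mathcal D)\subseteq\mathcal D$ and every initial phase is allowed. So every $\ell$-sequence that starts at time $k$ or later belongs to $W$. If $W^N=W$, an unobserved sequence can occur only within the first $H$ outputs, which gives $V_\infty=V_H$. For $k=0$ we have $W=\mathcal X_\ell$, so the abstraction is exact. $\square$

### A.3 Proof of Proposition 2

In each part we couple two systems through the same randomisation and the same initial states. Whenever their data agree but their sets $\mathcal X_\ell$ differ, the procedure errs on at least one of them.

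*Proof of (1).* Let $h(x)=1$ if the first coordinate of $x$ exceeds $1/2$, and $h(x)=0$ otherwise. Put $x^*=(1,\ldots,1)$ and $\delta=\min\{\sigma,N^{-1/n}/64\}$. Consider two nominal maps with first coordinates

$$\tfrac12-\tfrac14|x-x^*|\qquad\text{and}\qquad\tfrac12-\tfrac14\max\{|x-x^*|,16\delta\},$$

and with all other coordinates equal to $1/2$.

Let $\xi$ be the first coordinate of the perturbation. The variable $\xi(x^*)$ is a convergent sum of independent centred uniform variables. It therefore has a symmetric log-concave density, supported in $[-\sigma,\sigma]$. Hence $0<\xi(x^*)\le\delta$ with probability at least $\delta/(2\sigma)$.

On this event, the first system outputs $11$ from $x^*$. The second system never outputs $11$, because the first coordinate of its map is at most

$$\tfrac12+\delta+\tfrac18|x-x^*|-\tfrac14\max\{|x-x^*|,16\delta\}\le\tfrac12-\delta.$$

The two maps agree outside $B(x^*,16\delta)$. Their images avoid this ball, since their first coordinates are at most $5/8$ and $16\delta\le1/4$. So the data agree unless an initial state lies in the ball, which has probability at most $N(16\delta)^n\le1/4$. The two error probabilities therefore sum to at least $3\delta/(8\sigma)$.

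*Proof of (2).* Let $f$ apply the tent map $t\mapsto1-|2t-1|$ to each coordinate. This map preserves Lebesgue measure and is mixing. Use a single threshold at $\sigma$, put $\delta=\min\{\sigma,(4NH)^{-1/n}\}$, and compare

$$g(x)=|x|\qquad\text{and}\qquad g'(x)=\max\{|x|,\delta\}.$$

With probability $\delta/\sigma$ we have $0<\sigma-u_0<\delta$. On this event, the symbol "below the threshold at phase $0$" never occurs for $g'$. For $g$ it occurs on almost every trajectory, because $f^\ell$ is ergodic.

Each of the $NH$ sampled states is uniformly distributed. With probability at least $1-NH\delta^n\ge3/4$, independently of the dither, none of them lies in $[0,\delta)^n$. The two data sets then agree and do not contain that symbol.

The two error probabilities therefore sum to at least $3\delta/(4\sigma)$. With at least this probability, the abstraction of the system with measurement $g$ has $V_\infty=1$. $\square$
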